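\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A direct proof of martingale transport duality]
{Model-independent Pricing and Hedging:\\ A Direct Proof of the Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a one-page proof of the theorem of Beiglb\"ock, Henry-Labord\`ere and
Penkner that the lowest calibrated martingale price of a lower semi-continuous
payoff equals its semi-static subhedging price. One application of the
Hahn--Banach theorem on $C_c(\R^n)$, followed by the Riesz representation
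theorem, produces a measure which is optimal and closes the duality gap. The
proof needs no transport duality, no minimax theorem, no weak convergence of
measures and no reduction to continuous payoffs.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\enspace 91G20, 49Q22, 60G42

\noindent\textbf{JEL Classification}\enspace C61, G13
\end{abstract}

\maketitle

\section{Introduction}

Quoted call prices fix the law of an asset at each maturity, but they leave its
joint law at several maturities open. An exotic option therefore has a whole
range of prices compatible with the market. Beiglb\"ock, Henry-Labord\`ere and
Penkner \cite{BHP13} proved that the endpoints of this range are enforced by
hedging: a price outside the range can be exploited, whatever path the asset
takes, by holding calls and trading the asset. This is the basic duality theorem
of martingale optimal transport.

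The proofs known to us establish duality for continuous payoffs first and reach
semi-continuous payoffs by a further limiting argument. Here we construct an
optimal model for the given payoff directly. We let investors buy, but not sell,
the exotic option at its subhedging price, and we show that the enlarged market
has a pricing measure. That measure is the optimizer.

\subsection{Setting}

We use the framework of \cite{BHP13}. There is one asset with spot price $s_0$,
observed at dates $t_1<\dots<t_n$, and interest rates are zero. A path is a point
$s=(s_1,\dots,s_n)\in\R^n$. We write $S_i(s)=s_i$ and
$\|s\|=|s_1|+\dots+|s_n|$. The exotic option pays $\Phi(s)$. The market data are
Borel probability measures $\mu_1,\dots,\mu_n$ on $\R$ with finite first moments
and mean $s_0$; the call with maturity $t_i$ and strike $k$ costs
$\int(x-k)^+\,d\mu_i(x)$.

By $C_b$ and $C_c$ we mean the real continuous functions which are bounded,
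respectively compactly supported. We agree that $0\cdot\infty=0$.

\subsection{Primal formulation}

Let $\M=\M(\mu_1,\dots,\mu_n)$ consist of the Borel probability measures on
$\R^n$ under which $(S_i)_{i=1}^n$ is a martingale in its natural filtration and
$S_i$ has law $\mu_i$ for each $i$. We assume throughout that $\M\ne\emptyset$.
The lowest model price of the option is
\[
 P=\inf\{\E_\Q[\Phi]:\Q\in\M\}.
\]

\subsection{Dual formulation}

A semi-static strategy is given by $\mu_i$-integrable functions
$u_i:\R\to\R$ and bounded measurable functions $\Delta_j:\R^j\to\R$. Its payoff
and its price are
\begin{equation}\label{eq:hedge}
 \Psi(s)=\sum_{i=1}^n u_i(s_i)+\sum_{j=1}^{n-1}\Delta_j(s_1,\dots,s_j)(s_{j+1}-s_j),
 \qquad p(\Psi)=\sum_{i=1}^n\int u_i\,d\mu_i .
\end{equation}
The trading gains have mean zero under a martingale measure, so
\begin{equation}\label{eq:price}
 p(\Psi)=\E_\Q[\Psi]\qquad\text{for all }\Q\in\M.
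\end{equation}
As $\M\neq\emptyset$, this shows that $p(\Psi)$ depends only on the function
$\Psi$, is linear in $\Psi$, and is non-negative if $\Psi\ge0$. It also shows
that the subhedging price
\[
 D=\sup\{p(\Psi):\Psi\text{ as in \eqref{eq:hedge}},\ \Psi\le\Phi\}
\]
is at most $P$. Inequalities between functions are meant to hold at every point.

\subsection{Subhedging with finitely many calls}

Let $\HH$ be the vector space of those payoffs \eqref{eq:hedge} in which every
$\Delta_j$ belongs to $C_b(\R^j)$ and every $u_i$ is a finite linear combination
of $1$, $x$ and calls $(x-k)^+$, $k\in\R$. Each $\Psi\in\HH$ is continuous, and
$|\Psi(s)|$ is bounded by a multiple of $1+\|s\|$. Restricting the dual problem
to $\HH$ gives
\begin{equation}\label{eq:weak}
 D_\HH:=\sup\{p(\Psi):\Psi\in\HH,\ \Psi\le\Phi\}\ \le\ D\ \le\ P .
\end{equation}
We shall use one particular family of hedges, the sums of strangles
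\[
 G_r(s)=\sum_{i=1}^n(|s_i|-r)^+,\qquad r\ge0 .
\]
They lie in $\HH$ because $(|x|-r)^+=(x-r)^++(x+r)^+-(x+r)$. In particular
$\|s\|=G_0(s)$ is the payoff of an element of $\HH$. Moreover
\begin{equation}\label{eq:G}
 G_r\ge0,\qquad G_r(s)\ge\|s\|-nr,\qquad \lim_{r\to\infty}p(G_r)=0,
\end{equation}
where the limit follows from dominated convergence.

\subsection{Main result}

The following is Theorem 1 of \cite{BHP13}, together with the refinement given
there that strategies from $\HH$ suffice.

\begin{thm}[Beiglb\"ock, Henry-Labord\`ere, Penkner]\label{thm:main}
Suppose that $\M(\mu_1,\dots,\mu_n)\ne\emptyset$, that
$\Phi:\R^n\to(-\infty,\infty]$ is lower semi-continuous, and that there is a
constant $K$ with
\begin{equation}\label{eq:growth}
 \Phi(s)\ge-K(1+\|s\|),\qquad s\in\R^n .
\end{equation}
Then $P=D=D_\HH$, and some $\Q\in\M$ satisfies $\E_\Q[\Phi]=P$.

The supremum defining $D$ need not be a maximum (Proposition \ref{prop:example}).
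\end{thm}

Section \ref{sec:tools} recalls three textbook facts about measures,
Section \ref{sec:proof} contains the proof of duality and primal attainment, and
Section \ref{sec:example} treats the last assertion. A change of sign turns the
theorem into a statement about upper price bounds.

\begin{cor}
Suppose that $\M\neq\emptyset$ and that $\Phi:\R^n\to[-\infty,\infty)$ is upper
semi-continuous with $\Phi(s)\le K(1+\|s\|)$. Then
\[
 \max_{\Q\in\M}\E_\Q[\Phi]=\inf\{p(\Psi):\Psi\ge\Phi\},
\]
whether $\Psi$ ranges over all payoffs \eqref{eq:hedge} or only over $\HH$.
\end{cor}

\subsection{Comparison with previous proofs}

The proof in \cite{BHP13} starts from Kellerer's duality theorem for
multi-marginal transport \cite{Ke84} and sharpens it to allow only portfolios of
calls. A minimax theorem then adds the martingale constraint, for bounded
continuous $\Phi$. Weak compactness is used for the minimax step, for the passage
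to semi-continuous $\Phi$, and for the existence of a minimizer. Zaev \cite{Za15}
extends this scheme to general linear constraints, with continuous costs.

Several later proofs use the Hahn--Banach theorem in place of transport duality,
and these are the closest to ours. Acciaio, Beiglb\"ock, Penkner and
Schachermayer \cite{ABPS16} first prove a fundamental theorem of asset pricing,
using an option of super-linear growth, the Stone--\v Cech compactification and
Prokhorov's theorem. They obtain duality for a continuous option by adding it to
the market, and for a semi-continuous one by approximation. The most direct
argument we know is that of Bartl, Cheridito, Kupper and Tangpi \cite{BCKT17};
see also \cite{CKT17}. It represents the superhedging functional on $C_b$ by the
theorems of Hahn--Banach and Daniell--Stone. It then uses Prokhorov's theorem for
semi-continuous payoffs, a second Hahn--Banach argument for unbounded ones, and a
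truncation for the martingale property. For $n=2$, Beiglb\"ock, Nutz and Touzi
\cite[Section 6]{BNT17} give a separation argument which rests on a closedness
theorem for a relaxed dual problem. In classical transport, Edwards \cite{Ed10}
proves duality from the Hahn--Banach theorem, again treating continuous costs
first. Each of these papers has aims beyond Theorem \ref{thm:main}, which we do
not pursue.

We borrow three ideas. Adding the option to the market is the classical route
from the fundamental theorem to superhedging, taken in the model-free setting by
\cite{ABPS16}. Controlling the tails by cheap options with distant strikes
appears in \cite{ABPS16,BCKT17} and as condition (2.1) of \cite{CKT17}. Producing
a measure from a positive functional, and integrating unbounded functions by
domination at infinity, goes back to the work of M.~Riesz and Haviland on the
moment problem \cite{Ri23,Ha36}.

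The simplification comes from the place we give to $\Phi$. It is not an element
of the space on which the Hahn--Banach theorem is applied. It occurs only in
\emph{upper bounds} for compactly supported test functions, and there it may be
discontinuous, unbounded or infinite. Such upper bounds pass to the integral by
monotone convergence under one fixed measure. As a result, a single inequality,
\eqref{eq:key} below, gives the marginals, the martingale property, the absence
of a gap, primal attainment and the sufficiency of calls. The separate arguments
for these points disappear, and no topology on measures is needed.

\section{Measures and test functions}\label{sec:tools}

Our measure will be supplied by the Riesz representation theorem
\cite[Theorem 2.14]{Ru87}.

\begin{thm}[Riesz]\label{thm:riesz}
Let $L:C_c(\R^n)\to\R$ be linear, with $L(f)\ge0$ whenever $f\ge0$. Then there is
a Borel measure $\Q$ on $\R^n$, finite on compact sets, such that
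$L(f)=\int f\,d\Q$ for all $f\in C_c(\R^n)$.
\end{thm}

Semi-continuity enters only through the following form of Baire's approximation.
The usual proof is recalled in the Appendix.

\begin{lem}\label{lem:baire}
A lower semi-continuous function $F:\R^n\to(-\infty,\infty]$ which is
non-negative outside a bounded set is the pointwise limit of an increasing
sequence in $C_c(\R^n)$.
\end{lem}

Finally we need the well-known converse of \eqref{eq:price}. The part about
marginals is the observation of Breeden and Litzenberger \cite{BL78}.

\begin{lem}\label{lem:identify}
Let $\Q$ be a Borel measure on $\R^n$ such that every $\Psi\in\HH$ is integrable
with $\int\Psi\,d\Q=p(\Psi)$. Then $\Q\in\M$.
\end{lem}

\begin{proof}
The choice $\Psi=1$ shows that $\Q$ is a probability measure. As
$\eps\downarrow0$, the call spreads
$\eps^{-1}\big((x-k)^+-(x-k-\eps)^+\big)$ increase to the indicator of
$(k,\infty)$. Hence $\Q(S_i>k)=\mu_i((k,\infty))$ for all $k$, and $S_i$ has law
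$\mu_i$. For $j<n$, the finite signed measure
$A\mapsto\E_\Q[\mathbf 1_A(S_1,\dots,S_j)(S_{j+1}-S_j)]$ on $\R^j$ gives integral
zero to every $\Delta_j\in C_b(\R^j)$. It therefore vanishes, which is the
martingale property.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use the Hahn--Banach theorem in its algebraic form. The statement below is
\cite[Theorem 3.2]{Ru91}, applied to the subspace $\{0\}$.

\begin{thm}[Hahn--Banach]\label{thm:hb}
Let $V$ be a real vector space and let $q:V\to\R$ be sublinear, that is,
$q(f+g)\le q(f)+q(g)$ and $q(tf)=tq(f)$ for $f,g\in V$ and $t\ge0$. Then there is
a linear map $L:V\to\R$ with $L\le q$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:weak} it suffices to find $\Q\in\M$ with $\E_\Q[\Phi]\le D_\HH$. If
$D_\HH=\infty$, any element of $\M$ will do. Otherwise $D_\HH$ is finite, because
the right side of \eqref{eq:growth} belongs to $\HH$. After subtracting a
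constant from $\Phi$ we may thus assume that $D_\HH=0$.

\medskip\noindent
\emph{Step 1: the enlarged market.} For $\Psi\in\HH$ and $\lambda\ge0$,
\begin{equation}\label{eq:na}
 \Psi+\lambda\Phi\ge0\quad\Longrightarrow\quad p(\Psi)\ge0 .
\end{equation}
For $\lambda=0$ this follows from \eqref{eq:price}. For $\lambda>0$ we have
$-\Psi/\lambda\le\Phi$, hence $p(-\Psi/\lambda)\le D_\HH=0$.

\medskip\noindent
\emph{Step 2: the measure.} For $f\in C_c(\R^n)$ put
\[
 q(f)=\inf\{p(\Psi):\Psi\in\HH,\ \lambda\ge0,\ f\le\Psi+\lambda\Phi\}.
\]
Then $\inf f\le q(f)\le\sup f$. For the lower bound apply \eqref{eq:na} to
$\Psi-\inf f$, and for the upper bound take $\Psi=\sup f$ and $\lambda=0$. Since
inequalities $f\le\Psi+\lambda\Phi$ can be added and multiplied by positive
numbers, $q$ is sublinear. Theorem \ref{thm:hb} gives a linear functional
$L\le q$ on $C_c(\R^n)$. If $f\ge0$, then $-L(f)\le q(-f)\le\sup(-f)\le0$. So by
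Theorem \ref{thm:riesz} there is a Borel measure $\Q$, finite on compact sets,
with
\[
 \int f\,d\Q=L(f)\le q(f),\qquad f\in C_c(\R^n).
\]

\medskip\noindent
\emph{Step 3: the pricing inequality.} We claim that
\begin{equation}\label{eq:key}
 \int(\Psi+\lambda\Phi)\,d\Q\le p(\Psi)
 \qquad\text{for all }\Psi\in\HH,\ \lambda\ge0 .
\end{equation}
The function $F=\Psi+\lambda\Phi$ is lower semi-continuous. Suppose first that it
is non-negative outside a bounded set, and take $f_k\in C_c(\R^n)$ with
$f_k\uparrow F$ from Lemma \ref{lem:baire}. Then
$\int f_k\,d\Q\le q(f_k)\le p(\Psi)$, and monotone convergence yields
\eqref{eq:key}. In particular $\int(1+\|s\|)\,d\Q<\infty$.

In general $F(s)\ge-c(1+\|s\|)$ for some $c>0$, so $\int F\,d\Q$ is defined in
$(-\infty,\infty]$. By \eqref{eq:G},
\[
 F(s)+2c\,G_r(s)\ge c\,(\|s\|-1-2nr),
\]
which is non-negative outside a bounded set. The first case, with $\Psi+2cG_r$ in
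place of $\Psi$, gives
\[
 \int F\,d\Q\le\int(F+2c\,G_r)\,d\Q\le p(\Psi)+2c\,p(G_r).
\]
Letting $r\to\infty$ proves \eqref{eq:key}.

\medskip\noindent
\emph{Step 4: conclusion.} Apply \eqref{eq:key} with $\lambda=0$ to $\Psi$ and to
$-\Psi$. This gives $\int\Psi\,d\Q=p(\Psi)$ for all $\Psi\in\HH$, so $\Q\in\M$ by
Lemma \ref{lem:identify}. With $\Psi=0$ and $\lambda=1$, \eqref{eq:key} reads
$\E_\Q[\Phi]\le0=D_\HH$.
\end{proof}

In financial terms, $\lambda$ is the number of exotic options bought at the price
$D_\HH$. Step 1 says that this trade does not make a non-negative payoff
available at negative cost. The number $q(f)$ is the superhedging price of $f$ in
the enlarged market, and \eqref{eq:key} says that $\Q$ values no position above
its cost. For the hedges in $\HH$, which can also be sold, value and cost must
then agree.

\section{The two-period case: failure of dual attainment}\label{sec:example}

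It remains to justify the last assertion of Theorem \ref{thm:main}. We keep the
payoff of \cite[Proposition 4.1]{BHP13}, but take both marginals to be Lebesgue
measure on $[0,1]$, as in counterexamples of \cite[Section 8]{BNT17}. We claim no
novelty for the example and include it because it is quickly verified.

\begin{prop}\label{prop:example}
Let $n=2$, let $\mu_1=\mu_2$ be uniform on $[0,1]$, and let
$\Phi(s_1,s_2)=-|s_2-s_1|$. Then $P=D=0$, but no payoff $\Psi\le\Phi$ of the form
\eqref{eq:hedge} has $p(\Psi)=0$.
\end{prop}

\begin{proof}
The coupling with $S_1=S_2$ belongs to $\M$. It is the only element, since
$\E_\Q[(S_2-S_1)^2]=\E_\Q[S_2^2]-\E_\Q[S_1^2]=0$ for $\Q\in\M$. Thus $P=0$, and
$D=0$ by Section \ref{sec:proof}. Suppose that $\int_0^1(u_1+u_2)\,dx=0$ and
\begin{equation}\label{eq:sub}
 u_1(x)+u_2(y)+\Delta(x)(y-x)\le-|y-x|,\qquad x,y\in\R .
\end{equation}
Taking $y=x$ gives $u_1+u_2\le0$, so $u_1+u_2=0$ on a set $A\subseteq[0,1]$ of
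full measure. For $x<y$ in $A$, add the inequalities \eqref{eq:sub} for $(x,y)$
and for $(y,x)$. The terms in $u_1,u_2$ cancel, and division by $y-x$ leaves
\[
 \Delta(y)-\Delta(x)\ge2 .
\]
There are infinitely many points of $A$ between $x$ and $y$. Inserting $m-1$ of
them gives $\Delta(y)-\Delta(x)\ge2m$ for every $m$, which is impossible.
\end{proof}

\section*{Summary}

An exotic option can be offered to buyers at its subhedging price without making
a non-negative payoff available at negative cost. Any linear functional below the
resulting superhedging price on $C_c(\R^n)$ is integration against a calibrated
martingale measure, and this measure minimizes the price of the option. Duality
and primal attainment follow together, for all payoffs covered by \cite{BHP13}
and with hedges that use only finitely many calls and bounded continuous deltas.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:baire}]
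Choose $R\geq 0$ with $F(s)\ge0$ for $\|s\|>R$. By lower semi-continuity $F$ is
bounded below on $\{\|s\|\le R\}$, so $F\ge-m$ on $\R^n$ for some $m\ge0$. For
$k\ge1$ set
\[
 g_k(s)=\inf_{t\in\R^n}\big(F(t)+k\|s-t\|\big),\qquad
 f_k(s)=\min\big\{g_k(s),\,(k-\|s\|)^+\big\}.
\]
The function $g_k$ is either $k$-Lipschitz or identically $\infty$, and
$g_k(s)\ge0$ for $\|s\|\ge R+m$. Hence $f_k$ is continuous and vanishes for
$\|s\|\ge\max\{k,R+m\}$. Also $f_k\le f_{k+1}\le F$. Given $s$ and a real number
$a<F(s)$, pick $\delta>0$ such that $F(t)>a$ whenever $\|s-t\|<\delta$. Then
$g_k(s)\ge\min\{a,k\delta-m\}$, so $f_k(s)\ge a$ for all large $k$. Thus
$f_k\uparrow F$.
\end{proof}

\end{document}
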